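\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\av}{av}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Matched Fusion: Sharp Learning Rate Limits for\\ Layerwise Training with One Shared 1-bit Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
1-bit LAMB gives every layer its own learning rate, but it fuses all layers into one message with a single scale, after multiplying each layer by a scale coefficient. We ask how large the learning rates can be under this fusion, and which coefficients allow the largest ones. For fixed learning rates and the mean-absolute-value scale, we answer both questions up to absolute constants in the large-batch limit. Let $d$ be the dimension, $\beta$ the momentum factor, and $w_i$ the square root of the $i$-th learning rate divided by the $i$-th scale coefficient. The largest preconditioned sharpness at which the method converges on all smooth objectives bounded below is of order
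\[
\Big[\frac{\|w\|_2}{w_{\min}}+\Big(1-\frac{w_{\min}}{w_{\max}}\Big)^2\frac{d}{1-\beta}\Big]^{-1}.
\]
Coefficients proportional to the square roots of the learning rates give $d^{-1/2}$, while a mismatch by a factor of two gives $(1-\beta)/d$. In particular, lowering one layer's learning rate can destroy convergence. The result is new even for error-compensated sign descent with one learning rate, where it raises the known step size by a factor of order $\sqrt d$ and improves the strongly convex complexity from $\tilde O(d\kappa)$ to $\tilde O(\sqrt d\,\kappa+d)$. We also give a two-way 1-bit algorithm that keeps the larger step size with noisy workers.
\end{abstract}

\section{Introduction}

Large batches and 1-bit messages are two ways to save communication in distributed training, and \textbf{1-bit LAMB} \citep{li} uses both. Two of its design decisions appear only in its appendix. \textbf{Momentum fusion} places the momenta of all layers in one buffer, which is sent as signs and one scale. \textbf{Momentum scaling} multiplies each layer by a fixed coefficient before compression and divides by it afterwards. The coefficients are chosen to equalize the magnitudes of the momenta, without reference to the learning rates.

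Fusion couples the layers. Error accumulated in one layer raises the shared scale, and every other layer then moves faster, each according to its own learning rate. The existing analysis does not see this coupling, since it treats all layers alike and assumes that the compression error stays bounded. The coupling matters most for large batches, where gradient noise is small and stability limits the learning rate. This leads to our question: \emph{how large can layerwise learning rates be when the layers share one scale, and how should the scale coefficients be chosen?}

We determine the worst-case limit up to absolute constants, for every dimension $d\ge3$, momentum factor, set of learning rates and set of scale coefficients (Section~\ref{sec:theory}). No bound on the compression error or on the gradients is assumed. The limit is the smaller of two terms, which come from two different mechanisms (Section~\ref{sec:moti}). The first is always present and costs at least a factor $\sqrt d$. The second costs up to $d/(1-\beta)$, and it vanishes exactly when the scale coefficients are proportional to the square roots of the learning rates. We call this choice \textbf{matched fusion} (Section~\ref{sec:algo}). It needs no extra communication.

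Error-compensated sign descent with a single learning rate is a matched method. For $L$-smooth objectives, its existing guarantees need step size $O(1/(dL))$. We show that its limit of global stability is $\Theta(1/(\sqrt dL))$, and that the larger step improves its convergence rate.

\section{Related Work and Background}

Error compensation for 1-bit training is due to \citet{seide}. Its standard theory \citep{stich18,karimireddy} uses one property of the compressor, the contraction $\|p-\C[p]\|^2\le(1-\alpha)\|p\|^2$. The scaled sign
\begin{equation}\label{eq:C}
\C[p]=\frac{\|p\|_1}{d}\sign(p),\qquad \sign(0):=1,
\end{equation}
has $\alpha=1/d$ in the worst case. \citet{sk} allow steps of order $\alpha/L$ and obtain the noiseless complexity $\tilde O(\kappa/\alpha)$ at condition number $\kappa$. \citet{bt25,bt26} give tight Lyapunov analyses over the class of contractive compressors, and their optimal step is again of order $\alpha/L$. For \eqref{eq:C} these results give $1/(dL)$ and $\tilde O(d\kappa)$, the best worst-case guarantees we know of. One can improve $\alpha$ by changing the compressor, for example with blockwise scales \citep{zheng} or random rotations \citep{drive}. Our subject is the plain fused compressor.

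\textbf{1-bit Adam} \citep{tang} freezes Adam's variance after a warmup stage and then feeds the compressed momentum back into the momentum recursion. \textbf{1-bit LAMB} adds the layerwise learning rates of LAMB \citep{lamb}. Both analyses assume bounded compression error. \citet{moayedikia} bounds the error of this recursion independently of the dimension, for bounded gradients and a decay factor below one on the stored error. That decay introduces an error floor, and 1-bit LAMB does not use it.

Our proofs borrow several ideas. Virtual iterates are standard in this area \citep{stich18}, although we correct the iterate by only part of the error. Reading momentum as a damped system with non-Euclidean kinetic energy follows \citet{maddison} and, for signs, \citet{lion}. Dissipation inequalities go back to \citet{willems}. One of our counterexamples uses the constant-input orbit of a $\Sigma\Delta$ modulator \citep[see][]{dd}. Both fit an objective to a prescribed trajectory, as in the heavy-ball cycles of \citet{goujaud}.

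\section{Motivation and Insights}\label{sec:moti}

This section is heuristic, and no proof depends on it. After a change of variables (Appendix~\ref{app:form}), the compression stage becomes
\begin{align}
z_t&=z_{t-1}-s_{t-1}q_{t-1}+g_t, & s_t&=\|z_t\|_1/D,\qquad q_t=\sign(z_t),\label{eq:z}\\
y_{t+1}&=y_t-s_tWq_t, & Wg_t&=\nabla F(y_t).\label{eq:y}
\end{align}
Here $y$ is the model, $F$ the loss, $z$ the buffer before compression, $W=\mathrm{diag}(w)$ and $D=d/(1-\beta)$.

\subsection{An unmatched scale can create energy}

In continuous time, and while no coordinate of $z$ vanishes, these equations give
\[
\frac{d}{dt}F(y)=-s\,\frac{d}{dt}\sum_iw_i^2|z_i|-s^2\|w\|^2 .
\]
If $W=I$, the first term on the right is the derivative of $-Ds^2/2$. Then $F+Ds^2/2$ decreases, and a large buffer is only stored energy. If the $w_i$ differ, that term is not a derivative. A buffer whose mass circulates between a fast layer and a slow layer can then raise the loss on every turn. The damping is weakest when only two coordinates carry the mass, and this produces the factor $d/(1-\beta)$.

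\subsection{Idle coordinates keep moving}

A 1-bit message cannot leave a coordinate unchanged. Suppose that $W=I$ and only one coordinate makes progress, by $s$ per step. The others still oscillate, over a total distance $\sqrt d\,s$. If $\nabla F$ is $a$-Lipschitz, this can alter the gradient by $a\sqrt d\,s$, which competes with the useful signal once $a\approx d^{-1/2}$. The oscillating coordinates also contribute a large share of the scale. The main work in our proof is to show that they cannot use this share to create energy at any smaller order of $a$.

\section{Matched Fusion Algorithm}\label{sec:algo}

\paragraph{Problem setting}
We minimize $f:\mathbb R^d\to\mathbb R$, with $d\ge3$ and momentum factor $\beta\in[0,1)$. Let the positive diagonal matrix $\Gamma$ hold the effective learning rates. In 1-bit LAMB, $\Gamma_{ii}$ is the global learning rate times the LAMB coefficient of the layer, divided by the square root of the frozen variance of coordinate $i$. We keep $\Gamma$ fixed, as in Corollary~1 of \citet{li}. Let the positive diagonal matrix $\Lambda$ hold the scale coefficients. That paper leaves the formula for the shared scale open, and we use \eqref{eq:C}.

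In the large-batch limit every worker computes $\nabla f(x_t)$. Workers that start in the same state then send the same message. Since $\C[\C[p]]=\C[p]$, the server forwards this message and its own error stays zero. For any number of workers, the compression stage is therefore
\begin{equation}\label{eq:alg}
\begin{aligned}
p_t&=\beta m_{t-1}+(1-\beta)\nabla f(x_t)+\delta_{t-1}, & m_t&=\Lambda^{-1}\C[\Lambda p_t],\\
\delta_t&=p_t-m_t, & x_{t+1}&=x_t-\Gamma m_t .
\end{aligned}
\end{equation}
An \emph{initial state} is a pair $(x_0,p_0)$. For $\beta>0$, every initial state arises from zero error and some inherited momentum $m_{-1}$. For $\beta=0$, $\Gamma=\gamma I$ and $\Lambda=I$, \eqref{eq:alg} is EF-signSGD \citep{karimireddy} with exact gradients.

\paragraph{Notations and definitions}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm. The operations $|\cdot|$ and $(\cdot)_+$ act coordinatewise.
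\item $F(y)=f(\Gamma^{1/2}y)$ and $f^*=\inf f$. We say that $f$ has \emph{sharpness} at most $a$ if $\nabla F$ is $a$-Lipschitz. For $\Gamma=\gamma I$ and $L$-smooth $f$, we can take $a=\gamma L$.
\item $w_i=\sqrt{\Gamma_{ii}}/\Lambda_{ii}$, and $\eta=1-w_{\min}/w_{\max}$ is the \emph{mismatch}.
\item $D=d/(1-\beta)$ and $B=\|w\|/w_{\min}+\eta^2D$.
\item $c$ and $C$ denote positive absolute constants, which may change from line to line.
\end{itemize}

We always have $B\ge\sqrt d$, with equality exactly when $\Lambda$ is a multiple of $\Gamma^{1/2}$. Matched fusion is \eqref{eq:alg} with $\Lambda=\Gamma^{1/2}$, a matrix that every worker already knows.

Algorithm~\ref{alg} is a version for workers with different gradients. It makes two further changes to 1-bit LAMB. Each worker feeds back its own compressed momentum, and the server uses half of the largest magnitude as its scale. Every message still consists of $d$ signs and one scalar.

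\begin{algorithm}[ht]\caption{Matched fusion with $n$ noisy workers}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Initialize}: $x_0$, and $\hat m^j_{-1}=\delta^j_{-1}=\bar\delta_{-1}=0$.
\FOR{$t=0,1,\ldots$}
\STATE \textbf{(On worker $j$)} Compute a stochastic gradient $\nabla^j_t$ at $x_t$.
\STATE Set $p^j_t=\beta\hat m^j_{t-1}+(1-\beta)\Gamma^{1/2}\nabla^j_t+\delta^j_{t-1}$. Send $\hat m^j_t=\C[p^j_t]$ and keep $\delta^j_t=p^j_t-\hat m^j_t$.
\STATE \textbf{(On server)} Set $\bar p_t=\frac1n\sum_j\hat m^j_t+\bar\delta_{t-1}$.
\STATE Broadcast $\bar m_t=\frac12\|\bar p_t\|_\infty\sign(\bar p_t)$ and keep $\bar\delta_t=\bar p_t-\bar m_t$.
\STATE \textbf{(On every worker)} Set $x_{t+1}=x_t-\Gamma^{1/2}\bar m_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\begin{assumption}\label{ass}
The function $f$ is bounded below and has sharpness at most $a$.
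\end{assumption}

Without compression, $a<2$ guarantees $\nabla f(x_t)\to0$ for every $\beta$ \citep{ipiano}. Our main theorem shows that fused compression divides this range by a factor of order $B$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $d\ge3$, $\beta$, $\Gamma$ and $\Lambda$.
\begin{enumerate}
\item Under Assumption~\ref{ass} with $a\le c/B$, the sequences $\nabla f(x_t)$, $m_t$ and $\delta_t$ of \eqref{eq:alg} are square summable from every initial state.
\item There are a bounded $f$ of sharpness at most $C/B$ and an initial state for which $\nabla f(x_t)$ does not tend to zero.
\end{enumerate}
\end{theorem}

Thus matched fusion has limit $\Theta(d^{-1/2})$, uniformly in $\beta$, and no choice of scale coefficients improves this order. A mismatch lowers the order as soon as $\eta\gg\sqrt{1-\beta}\,d^{-1/4}$. From then on, more momentum means a smaller stable learning rate.

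\begin{corollary}\label{cor}
\begin{enumerate}
\item Suppose that some layer has two frozen variances with ratio at least $16$. For every choice of scale coefficients that is constant on each layer, \eqref{eq:alg} can fail to reach stationarity at sharpness $C(1-\beta)/d$.
\item Let $\Lambda=I$, and split the coordinates into two nonempty layers. There is a bounded smooth $f$ such that $\nabla f(x_t)\to0$ from every initial state for every common learning rate $\gamma\le c\sqrt d/(1-\beta)$, while this fails from some initial state for the layerwise rates $(1,\frac14)$.
\end{enumerate}
\end{corollary}

The first part shows that the coefficients generally have to be chosen per coordinate. The second shows that, in high dimension, reducing the learning rate of one layer can destroy convergence. We next turn the larger step size into convergence rates.

\begin{theorem}\label{thm:rate}
Let $f$ be convex with minimizer $x^*$, and let Assumption~\ref{ass} hold with $a\le c/\sqrt d$. Run \eqref{eq:alg} with $\Lambda=\Gamma^{1/2}$ from zero momentum and zero error. Then
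\[
\sum_{t=0}^\infty\big(f(x_t)-f^*\big)\le\tfrac12\|\Gamma^{-1/2}(x_0-x^*)\|^2+CD\big(f(x_0)-f^*\big).
\]
If $F$ is also $\mu$-strongly convex, then with $T_0=C(1/\mu+D)$,
\[
f(x_T)-f^*\le3T_0\,e^{-T/T_0}\big(f(x_0)-f^*\big).
\]
\end{theorem}

Scale $\Gamma$ so that $a=c/\sqrt d$, and let $\kappa=a/\mu$. The number of steps needed is then
\[
\tilde O\Big(\sqrt d\,\kappa+\frac d{1-\beta}\Big).
\]
For $\beta=0$, this improves on $\tilde O(d\kappa)$ by a factor of order $\min\{\sqrt d,\kappa\}$, for the same algorithm. The step size $c/\sqrt d$ also remains usable when the workers disagree.

\begin{theorem}\label{thm:noise}
Let $f$ be convex with minimizer $x^*$, and let Assumption~\ref{ass} hold with $a\le c/\sqrt d$. Suppose that $\frac1n\sum_j\nabla^j_t$ has mean $\nabla f(x_t)$ given the past, and that $\frac1n\sum_j\mathbb E\|\Gamma^{1/2}(\nabla^j_t-\nabla f(x_t))\|^2\le\varsigma^2$. Then Algorithm~\ref{alg} satisfies
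\[
\frac1T\sum_{t=0}^{T-1}\mathbb E\big[f(x_t)-f^*\big]\le\frac{\|\Gamma^{-1/2}(x_0-x^*)\|^2}{2T}+CD\Big(\frac{f(x_0)-f^*}{T}+\varsigma^2\Big).
\]
\end{theorem}

This is a large-batch guarantee. Its noise term has no factor $1/n$, so existing analyses with smaller steps are preferable when noise dominates.

\section{Conclusion}

When layers share one 1-bit scale, their learning rates and scale coefficients should be chosen together. We found the worst-case stability limit for every such choice. Square-root coefficients are optimal up to a constant factor, and they allow steps larger by a factor of order $\sqrt d$ than contraction-based analyses do.

These are worst-case results with large, unoptimized constants, and we have run no experiments. The counterexamples are nonconvex and start from chosen states, which for $\beta=0$ include a nonzero initial error. We do not settle the limit for convex objectives, for the root-mean-square scale, or for the unmodified two-way protocol of 1-bit LAMB when the workers' gradients differ.

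\appendix
\section{Appendix}

We begin with the updating form. Four lemmas then give Theorem~\ref{thm:main}, and the remaining results follow. Symbols introduced inside a proof are local to it.

\subsection{Proof of the updating form}\label{app:form}

Multiplying $\Lambda$ by a positive number does not change \eqref{eq:alg}. After reordering the coordinates, we may therefore assume $1=w_1\le\dots\le w_d$. Put
\[
y_t=\Gamma^{-1/2}x_t,\qquad z_t=\frac{\Lambda p_t}{1-\beta},\qquad g_t=\Lambda\nabla f(x_t).
\]
Then $\Lambda m_t=s_tq_t$. The identity $p_t=p_{t-1}+(1-\beta)(\nabla f(x_t)-m_{t-1})$ gives \eqref{eq:z}, and $W=\Gamma^{1/2}\Lambda^{-1}$ gives \eqref{eq:y}. Matched fusion is the case $W=I$. We write $M=D-d/2$, so that $D/2\le M\le D$ and
\begin{equation}\label{eq:pyth}
\|z_t-s_tq_t\|^2=\|z_t\|^2-2Ms_t^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The first two lemmas concern \eqref{eq:z} alone, with \emph{arbitrary} inputs $g_1,g_2,\ldots$. For a sequence of scalars or vectors, let $\tn{u}=(\sum_{t=1}^T\|u_t\|^2)^{1/2}$. We write $\tn{u}_0$ when the sum starts at $t=0$.

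\begin{lemma}\label{lem:env}
With the convention $g_0=z_0$, every solution of \eqref{eq:z} satisfies
\[
\tn{s}_0\le28\tn{g}_0,\qquad \tn{Wz}_0\le(5D+28\|w\|)\tn{Wg}_0 .
\]
\end{lemma}

\begin{proof}
Let $e_t=z_t-g_t$, so that $e_0=0$ and $|e_{t+1,i}|=\big||z_{t,i}|-s_t\big|$. Let $\rho=1-\frac1{4D}\ge\frac{11}{12}$, and define
\[
\theta_0=0,\qquad\theta_{t+1}=\max\{\rho\theta_t,s_t\},\qquad h_t=(|e_t|-\theta_t\one)_+,\qquad b_t^2=\frac1D\sum_{k=0}^t\rho^{2(t-k)}\|g_k\|^2,
\]
with $b_{-1}=0$. Then $b_t\ge\rho b_{t-1}$, $\|g_t\|_1\le Db_t$ and $\tn b_0\le2\tn g_0$.

If $h_{t+1,i}>0$, then $|e_{t+1,i}|>s_t$. In that case $|e_{t+1,i}|=|z_{t,i}|-s_t\le\rho|z_{t,i}|-\frac34s_t$, because $s_t\ge|z_{t,i}|/D$. In all cases, therefore,
\begin{equation}\label{eq:h}
h_{t+1,i}\le\rho h_{t,i}+\big(|g_{t,i}|-\tfrac34s_t\big)_+ .
\end{equation}
Let $H_t=\|h_t\|_1$, and note that $H_{t+1}\le\|z_t\|_1=Ds_t$. If $s_t>0$, summing \eqref{eq:h} gives $H_{t+1}\le\rho H_t+\|g_t\|^2/(3s_t)$. Multiplying by $H_{t+1}$ and using Young's inequality gives
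\[
H_{t+1}^2\le\rho^2H_t^2+D\|g_t\|^2,
\]
which also holds if $s_t=0$. Hence $H_{t+1}\le Db_t$.

The map $\phi(p)=\|p-D^{-1}\|p\|_1\one\|_1$ is $2$-Lipschitz for the $\ell_1$ norm. Suppose that $p\in[0,\theta]^d$ with $\theta>0$, and let $s=\|p\|_1/D\le\theta$. Then $|p_i-s|\le p_i+s-2p_is/\theta$, so
\[
\phi(p)\le2Ds(1-s/\theta)\le D\theta/2 .
\]
The final bound also holds for $\theta=0$. Now $\|e_{t+1}\|_1=\phi(|z_t|)$, and $|z_t|$ lies within $\ell_1$ distance $H_t+\|g_t\|_1$ of $[0,\theta_t]^d$. Thus
\[
s_{t+1}\le\tfrac12\theta_t+2b_{t-1}+2b_t+b_{t+1}.
\]
We claim that $\theta_t\le14b_{t-1}$. This holds for $t=0,1$. If it holds for $t$ and $t+1$, then $s_{t+1}\le(9\rho^{-2}+2\rho^{-1}+1)b_{t+1}\le14b_{t+1}$ and $\rho\theta_{t+1}\le14b_{t+1}$, so it holds for $t+2$.

In particular $s_t\le14b_t$, which gives the first bound. For the second, \eqref{eq:h} gives $\tn{Wh}_0\le4D\tn{Wg}_0$. Combine this with $|z_t|\le|g_t|+h_t+\theta_t\one$ and $\tn\theta_0\le28\tn g_0\le28\tn{Wg}_0$.
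\end{proof}

The next lemma is the main step. It chooses the part $r_t$ of the buffer by which we will correct the iterate.

\begin{lemma}\label{lem:diss}
There is an absolute constant $c_1\in(0,1]$ with the following property. For all $d,\beta,w$ there are maps $\mathcal R:\mathbb R^d\to\mathbb R^d$ and $\mathcal I:\mathbb R^d\to[0,\infty)$ such that every solution of \eqref{eq:z}, with
\[
r_t=\mathcal R(z_t),\qquad v_t=r_t-r_{t-1}+s_{t-1}q_{t-1},
\]
satisfies, for all $T\ge1$,
\begin{equation}\label{eq:diss}
\sum_{t=1}^T\ip{Wg_t}{Wv_t}\ge c_1\Sigma_T-\mathcal I(z_0),\qquad \Sigma_T:=\tn{Wv}^2+\tn s^2+B^{-2}\tn{Wr}^2 .
\end{equation}
If $W=I$, then also $\mathcal I(z_0)+\|r_0\|^2/\sqrt d\le CDs_0^2$.
\end{lemma}

\begin{proof}
Let $K=1200$ and $A=K\sqrt d+K^2\eta^2D$. Note that $K\le A\le K^2B$.

Suppose first that $A>M$, so that $D\le2K^2B$. Take $r_t=z_t$, which gives $v_t=g_t$. Then \eqref{eq:diss} follows from Lemma~\ref{lem:env}, with $\mathcal I(z_0)=\|Wz_0\|^2$. If $W=I$, then $D\le2K\sqrt d\le2K\sqrt D$, so $\|z_0\|^2\le D^2s_0^2\le4K^2Ds_0^2$.

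From now on suppose that $A\le M$. Then $\eta\le1/K$, and so $1\le w_i^2\le2$.

\emph{Step 1: splitting the buffer.} Let $\sigma_t\ge0$ solve
\[
M\sigma_t=\sum_iw_i^2\big(|z_{t,i}|-\tau_t\big)_+,\qquad\tau_t=2s_t+A\sigma_t .
\]
There is exactly one solution, since the left side increases from zero and the right side is continuous and nonincreasing in $\sigma_t$. Also $M\sigma_t\le2\|z_t\|_1$, so $\sigma_t\le4s_t$. Let $r_t$ be $z_t$ clipped to $[-\tau_t,\tau_t]^d$, and let $u_t=z_t-r_t$. Then
\[
\sum_iw_i^2|u_{t,i}|=M\sigma_t,\qquad g_t=v_t+u_t-u_{t-1},\qquad\|r_0\|^2\le\tau_0\|z_0\|_1\le5ADs_0^2 .
\]
Put $\epsilon_t=s_t-\sigma_t$, $\Delta_t=\sigma_t-\sigma_{t-1}$ and $h_t=(|r_t|-2s_t\one)_+$. We will estimate
\[
V=\tn{Wv},\quad P=\sqrt{AM}\,\tn\Delta,\quad E=\sqrt{M/A}\,\tn\epsilon_0,\quad H=\tn h/A,\quad S=\tn\sigma .
\]
Let $Q=V^2+P^2+E^2+H^2$. We have $\tn v\le V$, $\tn\epsilon_0\le E$ and $\tn s\le S+E$.

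\emph{Step 2: the coordinates above the threshold.} Let $b_t=|r_t-s_tq_t|=\big||r_t|-s_t\one\big|$. Since $\tau_t\ge2s_t$, we have $b_{t,i}\le\tau_t-s_t$. Define
\[
\hat s_t=\tau_t-(\tau_{t-1}-s_{t-1})=\sigma_t+(A+1)\Delta_t+2\epsilon_t-\epsilon_{t-1}.
\]
If $u_{t,i}\ne0$, then $q_{t,i}v_{t,i}\ge\tau_t-b_{t-1,i}\ge\hat s_t$. If $u_{t-1,i}\ne0$, then $q_{t-1,i}v_{t,i}=q_{t-1,i}r_{t,i}-(\tau_{t-1}-s_{t-1})\le\hat s_t$. Hence, for all $i$,
\[
v_{t,i}(u_{t,i}-u_{t-1,i})\ge\hat s_t\big(|u_{t,i}|-|u_{t-1,i}|\big),
\]
and so $\ip{Wg_t}{Wv_t}\ge\|Wv_t\|^2+M\hat s_t\Delta_t$. Summing, and using $\sum_t\sigma_t\Delta_t\ge-\sigma_0^2/2$, gives
\begin{equation}\label{eq:I}
\sum_{t=1}^T\ip{Wg_t}{Wv_t}\ge V^2+P^2-3PE-CDs_0^2 .
\end{equation}
If $\sigma_t>0$, then some $u_{t,i}$ is nonzero, so $\hat s_t\le\|v_t\|$. Summing $\sigma_t\hat s_t\le\sigma_t\|v_t\|$ gives $S^2\le S(V+3E)+A\sigma_0^2$. Therefore
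\begin{equation}\label{eq:S}
S^2\le(V+3E)^2+2A\sigma_0^2\le10Q+CDs_0^2 .
\end{equation}

\emph{Step 3: the clipped part.} Define
\[
\chi_t=|r_t|-\tfrac{\sigma_t}2\one,\qquad\Psi_t=\tfrac12\big\|b_t-\tfrac{\sigma_t}2\one\big\|^2,\qquad\zeta_t=\sum_i(w_i^2-1)|u_{t,i}| .
\]
Since $1-w_i^{-2}\le2\eta$ and $\|r_t\|_1+\|u_t\|_1=Ds_t$, we have
\begin{equation}\label{eq:mean}
0\le\zeta_t\le2\eta M\sigma_t,\qquad\ip\one{\chi_t}=D\epsilon_t+\zeta_t .
\end{equation}
Apply the identity $(|\xi|-\sigma/2)^2=(\xi+\sigma/2)^2-2\sigma\xi_+$ with $\xi=|r_{t,i}|-s_t$. It gives
\[
\Psi_t\le\tfrac12\|\chi_t-\epsilon_t\one\|^2-\sigma_t\|h_t\|_1\le\tfrac12\|\chi_t\|^2-M\epsilon_t^2-\epsilon_t\zeta_t-\|h_t\|^2/A,
\]
where the second inequality uses \eqref{eq:mean} and $h_{t,i}\le A\sigma_t$. Next, $\big||r_t|-b_{t-1}\big|\le|v_t|$ by the definition of $v_t$. Convexity of the squared norm gives
\[
\tfrac12\|\chi_t\|^2-\Psi_{t-1}\le\big\langle\chi_t,\,|r_t|-b_{t-1}-\tfrac{\Delta_t}2\one\big\rangle\le\|\chi_t\|\|v_t\|+\tfrac12|\Delta_t|\big(D|\epsilon_t|+\zeta_t\big).
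\]
Also $\|\chi_t\|\le\|h_t\|+2\sqrt d\,s_t$, because $\sigma_t/2\le2s_t$. Add the last two displays, sum over $1\le t\le T$, discard $\Psi_T\ge0$, and divide by $A$. By Cauchy--Schwarz,
\[
E^2+H^2\le HV+\frac{2\sqrt d}A(S+E)V+2\eta\sqrt{\frac MA}\,ES+\frac{PE}A+\eta\sqrt{\frac MA}\,\frac{PS}A+\frac{\Psi_0+M\epsilon_0^2}A .
\]
Each of $\sqrt d/A$, $\eta\sqrt{M/A}$ and $1/A$ is at most $1/K$. The four middle terms therefore add up to at most $3(Q+S^2)/K$. The last term is at most $CDs_0^2$ by Step 1. With \eqref{eq:S} we obtain
\begin{equation}\label{eq:II}
E^2+H^2-HV\le\frac{33}KQ+CDs_0^2 .
\end{equation}

\emph{Step 4: combining the estimates.} For real $\xi,\xi'$ we have $\xi^2-3\xi\xi'+3\xi'^2\ge\frac16(\xi^2+\xi'^2)$. Combining \eqref{eq:I} with three times \eqref{eq:II} gives
\begin{align*}
\sum_{t=1}^T\ip{Wg_t}{Wv_t}&\ge(V^2-3VH+3H^2)+(P^2-3PE+3E^2)-\frac{99}KQ-CDs_0^2\\
&\ge\frac Q{12}-CDs_0^2 .
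\end{align*}
Finally, $\tn s\le S+E$ and $\tn{Wr}\le2(\tn h+2\sqrt d\,\tn s)\le2K^2B(H+S+E)$. Hence $\Sigma_T\le CQ+CDs_0^2$ by \eqref{eq:S}. This proves \eqref{eq:diss} with $\mathcal I(z_0)=CDs_0^2$. If $W=I$, then $A=K\sqrt d$, and Step 1 gives the bound on $\|r_0\|^2$.
\end{proof}

The next two lemmas show that both terms of $B$ are necessary.

\begin{lemma}\label{lem:alias}
There is a bounded $F$ with $(101/\|w\|)$-Lipschitz gradient for which \eqref{eq:z}--\eqref{eq:y} has a solution with constant nonzero $g_t$.
\end{lemma}

\begin{proof}
Let $k=\lfloor(d-1)/2\rfloor$ and $\ell=\lceil\|w\|\rceil\le2\|w\|$. Let $J_0$ be the last $k$ coordinates and $J_1$ the $k$ before them. If $d$ is even, coordinate $2$ is left over. Since $k\ge d/4$, we have $\sum_{J_0}w_i^2\ge\|w\|^2/4$.

For $j=0,1$, let $n^j_t$ be the integer with the parity of $t+j$ for which $t/\ell-n^j_t\in(-1,1]$. Define a trajectory and a constant input $g$ by
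\[
\begin{array}{c|ccc}
\text{coordinate} & z_{t,i} & g_i & y_{t,i}\\\hline
i=1 & D-(d-1)/2 & 1 & -t\\
i\in J_j & t/\ell-n^j_t & 1/\ell & -w_in^j_t\\
\text{left over} & (-1)^t/2 & 0 & w_i(-1)^t/2
\end{array}
\]
At each time, the two values $t/\ell-n_t^j$ are $\xi$ and $\xi-1$ for some $\xi\in(0,1]$. Their magnitudes add up to one, so $\|z_t\|_1=D$ and $s_t=1$. The map $\xi\mapsto\xi-\sign(\xi)+1/\ell$ sends $\ell^{-1}\mathbb Z\cap(-1,1]$ into itself. Hence $n^j_{t+1}=n^j_t+q_{t,i}$ for $i\in J_j$, and the recursions for $z_t$ and $y_t$ hold.

It remains to find $F$ with $\nabla F(y_t)=Wg$. Let $\lambda=\ell+\ell^{-1}\sum_{J_0\cup J_1}w_i^2\le4\|w\|$, and define the linear forms
\[
\nu(y)=-\frac{\sum_{J_0}w_iy_i}{\sum_{J_0}w_i^2},\qquad\phi(y)=\ip{Wg}y+\lambda\nu(y).
\]
Then $\nu(y_t)=n^0_t$ is an integer, and
\[
|\phi(y_t)|=\Big|\ell n^0_t-t+\frac{n^0_t-n^1_t}\ell\sum_{J_1}w_i^2\Big|\le2\ell .
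\]
Choose a bounded smooth $\psi$ with $\psi'=1$ on $[-2\ell,2\ell]$. We can make $\sup|\psi''|$ as small as we like. Set
\[
F(y)=\psi(\phi(y))-\frac\lambda{2\pi}\sin\big(2\pi\nu(y)\big).
\]
Then $\nabla F(y_t)=\nabla\phi-\lambda\nabla\nu=Wg$. The Hessian of the sine term has norm at most $2\pi\lambda\|\nabla\nu\|^2\le32\pi/\|w\|$. Since $32\pi<101$, a suitable $\psi$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:pump}
If $\eta^2D\ge10^6$, there is a bounded $F$ with $\big(2\cdot10^5/(\eta^2D)\big)$-Lipschitz gradient for which \eqref{eq:z}--\eqref{eq:y} has a solution with $g_t$ periodic and not identically zero.
\end{lemma}

\begin{proof}
Let $\varrho=w_d>1$, $N=\lfloor\eta D/20\rfloor$ and $\omega=2\pi/N$. Since $\eta D\ge10^6$, we have $125\le\eta D\omega\le130$. Put $b_t=2+\cos\omega t$ and $s_t=b_t+b_{t+1}\ge2$. For a number $\lambda\in(0,1)$ chosen below, define
\begin{gather*}
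z_{t,i}=(-1)^tb_t\quad(1<i<d),\qquad z_{t,d}=\tfrac D2\big(1-\lambda\sin\omega(t+\tfrac12)\big),\\
z_{t,1}=Ds_t-(d-2)b_t-z_{t,d}.
\end{gather*}
We have $0<z_{t,d}<D\le Ds_t-(d-2)b_t$. Thus $q_{t,1}=q_{t,d}=1$ and $\|z_t\|_1=Ds_t$.

Define $g_t$ for all integers $t$ by \eqref{eq:z}. It vanishes outside coordinates $1$ and $d$, where it is $N$-periodic with mean $4$. Our $F$ will depend only on these two coordinates. Start from $y_0=0$. The point $(y_{t,1},y_{t,d})$ then moves along a line with steps $-s_t(1,\varrho)$, and at time $t$ we need the gradient $G_t=(g_{t,1},\varrho g_{t,d})$. Interpolate these values linearly, obtaining a periodic vector field $G$ on the whole line.

\emph{Step 1: choosing $\lambda$.} By the trapezoid rule, the tangential component of $G$ has mean zero exactly when
\begin{equation}\label{eq:balance}
\frac1N\sum_{t=1}^N(s_t+s_{t-1})(g_{t,1}+\varrho^2g_{t,d})=0 .
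\end{equation}
With $k=2+2\cos\omega$, the first factor is $8+k\cos\omega t$. The second is
\[
D(s_t-s_{t-1})-(d-2)(b_t-b_{t-1})-(\varrho^2-1)D\lambda\sin\tfrac\omega2\cos\omega t+(1+\varrho^2)s_{t-1}.
\]
Averaging term by term turns \eqref{eq:balance} into
\[
\lambda\,(\varrho^2-1)D\,\tfrac k2\sin\tfrac\omega2=(1+\varrho^2)\big(32+\tfrac{k^2}4\big)-(d-2)\sin^2\omega .
\]
Since $d\omega^2\le130^2/(\eta^2D)<1$, the right side lies in $(0,36(1+\varrho^2)]$. Also $\frac k2\sin\frac\omega2\ge\frac\omega2$ and $\frac{\varrho^2-1}{\varrho^2+1}\ge\eta$. The solution therefore satisfies $0<\lambda\le72/(\eta D\omega)<1$, as required.

\emph{Step 2: the Lipschitz constant of $G$.} Each of $z_{t,1}$ and $z_{t,d}$ is a constant plus a sinusoid of frequency $\omega$ and amplitude at most $\frac72D$. Their second differences are thus at most $\frac72D\omega^2$ in magnitude. Moreover, $|s_t-s_{t-1}|\le2\omega\le\frac12D\omega^2$. Hence $\|G_{t+1}-G_t\|\le4D\omega^2\sqrt{1+\varrho^2}$. Consecutive points are at distance at least $2\sqrt{1+\varrho^2}$, so $G$ is $L_0$-Lipschitz with $L_0=2D\omega^2$.

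\emph{Step 3: the objective.} Take orthonormal coordinates $(\xi,\xi')$ in the plane, in which the line is $\xi'=0$. Write $G=(G^\parallel,G^\perp)$, and let $\bar G$ be the mean of $G^\perp$. Let $\Phi$ and $\Theta$ be primitives of $G^\parallel$ and $G^\perp-\bar G$. Both are periodic, the first by Step 1. Set
\[
F=\Phi(\xi)+\Theta(\xi+\xi')-\Theta(\xi)+\bar GR\sin(\xi'/R).
\]
This function is bounded, and its gradient on the line is $G$. For large $R$, its gradient has Lipschitz constant at most $4L_0+|\bar G|/R\le10D\omega^2\le2\cdot10^5/(\eta^2D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, take $r_t$ and $v_t$ from Lemma~\ref{lem:diss}, and let $\hat y_t=y_t-Wr_t$. Then $\hat y_t=\hat y_{t-1}-Wv_t$ and $\|\nabla F(\hat y_t)-Wg_t\|\le a\|Wr_t\|$. Smoothness at $\hat y_t$ gives
\begin{equation}\label{eq:descent}
\ip{Wg_t}{Wv_t}\le F(\hat y_{t-1})-F(\hat y_t)+a\|Wr_t\|\|Wv_t\|+\tfrac a2\|Wv_t\|^2 .
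\end{equation}
Since $B\ge1$, the last two terms sum over $t\le T$ to at most $aB\Sigma_T$. If $aB\le c_1/2$, then \eqref{eq:diss} yields
\begin{equation}\label{eq:sum}
\frac{c_1}2\sum_{t=1}^\infty s_t^2\le F(\hat y_0)-f^*+\mathcal I(z_0).
\end{equation}
Now $\|z_t\|\le Ds_t$, so $z_t$ and $s_tq_t$ are square summable, and so is $g_t$ by \eqref{eq:z}. Undoing the change of variables proves the first part.

For the second part, suppose that $\eta^2D<10^6$. Then $B\le(1+10^6)\|w\|$, and Lemma~\ref{lem:alias} suffices. Otherwise both Lemma~\ref{lem:alias} and Lemma~\ref{lem:pump} apply, and one of $\|w\|$ and $\eta^2D$ is at least $B/2$. In each case take $f(x)=F(\Gamma^{-1/2}x)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
In the first part, the two coordinates have the same scale coefficient, and their learning rates have ratio at least $4$. Hence $\eta\ge\frac12$ and $B\ge D/4$, and Theorem~\ref{thm:main}(2) applies.

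In the second part, the rates $(1,\frac14)$ give $\eta=\frac12$. Theorem~\ref{thm:main}(2) supplies a bounded $f$ on which they fail, and $\nabla f$ is $(C/D)$-Lipschitz. A common rate $\gamma$ has $B=\sqrt d$ and gives sharpness at most $C\gamma/D$. Theorem~\ref{thm:main}(1) therefore applies whenever $\gamma\le cD/\sqrt d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Translate the coordinates so that $x^*=0$. Convexity then gives $F(y)-f^*\le\ip y{\nabla F(y)}$. We use two standard consequences of smoothness,
\begin{equation}\label{eq:smooth}
\|\nabla F(y)\|^2\le2a(F(y)-f^*),\qquad F(y-r)-f^*\le2(F(y)-f^*)+a\|r\|^2,
\end{equation}
and one more lemma.

\begin{lemma}\label{lem:vir}
If $y_{t+1}=y_t-u_t$ and $e_{t+1}=e_t+g_t-u_t$, then
\[
\sum_{t=0}^T\ip{y_t}{g_t}\le\tfrac12\|y_0\|^2-\ip{y_0}{e_0}+\tfrac12\|e_{T+1}\|^2+\sum_{t=0}^T\|u_t\|_\infty\|e_t+g_t\|_1 .
\]
\end{lemma}

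\begin{proof}
Let $G_t=\frac12\|y_t\|^2-\ip{y_t}{e_t}\ge-\frac12\|e_t\|^2$. Expanding gives
\[
G_{t+1}-G_t=-\ip{y_t}{g_t}+\ip{u_t}{e_t+g_t}-\tfrac12\|u_t\|^2 .
\]
Sum over $t$ and apply H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Here $W=I$ and $a\le1$. Let $\mathcal E_t=F(y_t)-f^*+Ds_t^2$, and first allow any initial state. By \eqref{eq:sum}, \eqref{eq:smooth} and the last claim of Lemma~\ref{lem:diss}, we have $\sum_{t\ge0}s_t^2\le C\mathcal E_0$. Apply Lemma~\ref{lem:vir} with $u_t=s_tq_t$ and $e_t=z_t-g_t$, which tends to zero. This gives
\begin{equation}\label{eq:total}
\sum_{t=0}^\infty\mathcal E_t\le\tfrac12\|y_0\|^2-\ip{y_0}{e_0}+CD\mathcal E_0 .
\end{equation}
With zero momentum and error, $e_0=0$ and $Ds_0^2=\|g_0\|_1^2/D\le\|g_0\|^2$. Then $\mathcal E_0\le3(F(y_0)-f^*)$, which proves the first bound.

In the strongly convex case, every initial state satisfies $\|y_0\|^2\le2\mathcal E_0/\mu$ and $\frac12\|e_0\|^2\le\|z_0\|^2+\|g_0\|^2\le D\mathcal E_0$. Thus \eqref{eq:total} gives $\sum_t\mathcal E_t\le T_0\mathcal E_0$. The same holds starting from any time $t$, so the tails $U_t=\sum_{k\ge t}\mathcal E_k$ satisfy $U_t\le T_0(U_t-U_{t+1})$. Hence $\mathcal E_T\le U_T\le(1-1/T_0)^TT_0\mathcal E_0$.
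\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\begin{proof}
Again take $x^*=0$ and $y_t=\Gamma^{-1/2}x_t$. Write $\av$ for the average over workers, and let $g^j_t=\Gamma^{1/2}\nabla^j_t=\nabla F(y_t)+\xi^j_t$. Each $z^j_t=p^j_t/(1-\beta)$ obeys \eqref{eq:z}, with $z^j_0=g^j_0$ and $\hat m^j_t=s^j_tq^j_t$. Fix $T$ and a sample path. For the analysis only, continue these recursions with zero input after time $T$. Take $r^j_t$ and $v^j_t$ from Lemma~\ref{lem:diss} with $W=I$, and set
\[
X=F(y_0)-f^*+\sum_{t=0}^T\av\|\xi^j_t\|^2 .
\]
By \eqref{eq:smooth}, $\av D(s^j_0)^2\le\av\|g^j_0\|^2\le CX$.

Let $\theta_t=\frac12\|\bar p_t\|_\infty$ and $\theta_{-1}=0$. Then $\|\bar\delta_t\|_\infty\le\theta_t\le\frac12(\theta_{t-1}+\av s^j_t)$, and so
\begin{equation}\label{eq:server}
\sum_{t=0}^T\theta_t^2\le\sum_{t=0}^T\av(s^j_t)^2 .
\end{equation}
The points $\hat y_t=y_t-\bar\delta_{t-1}-\av r^j_t$ satisfy $\hat y_t=\hat y_{t-1}-\av v^j_t$ for $1\le t\le T$. Also $F(\hat y_0)-f^*\le CX$, by \eqref{eq:smooth} and Lemma~\ref{lem:diss}. As in \eqref{eq:descent}, smoothness gives
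\[
\sum_{t=1}^T\av\ip{g^j_t}{v^j_t}\le CX+\sum_{t=1}^T\av\Big[\big(a\sqrt d\,\theta_{t-1}+a\|\av r^j_t\|+\|\xi^j_t\|\big)\|v^j_t\|+\tfrac a2\|v^j_t\|^2\Big].
\]
The inputs vanish after time $T$. Hence, for every $T'\ge T$, Lemma~\ref{lem:diss} bounds the left side below by $c_1\av\Sigma^j_{T'}-CX$. By \eqref{eq:server} and Young's inequality, the right side is at most $CX+(2a\sqrt d+c_1/4)\av\Sigma^j_{T'}$. If $a\sqrt d\le c_1/8$, we conclude that
\[
\sum_{t=0}^\infty\av(s^j_t)^2\le CX .
\]
In particular, the continued sequences $z^j_t$ tend to zero. Summing \eqref{eq:pyth} over $t>T$ gives $\av\|z^j_{T+1}\|^2\le CDX$.

Apply Lemma~\ref{lem:vir} with $u_t=\bar m_t$, $g_t=\av g^j_t$ and $e_t=\bar\delta_{t-1}+\av(z^j_t-g^j_t)$. We have $e_0=0$ and
\[
\|e_{T+1}\|^2\le2d\theta_T^2+2\av\|z^j_{T+1}\|^2\le CDX,\qquad\|u_t\|_\infty\|e_t+g_t\|_1\le\theta_t\big(d\theta_{t-1}+D\av s^j_t\big).
\]
Together with \eqref{eq:server}, this yields $\sum_{t=0}^T\ip{y_t}{g_t}\le\frac12\|y_0\|^2+CDX$. Take expectations, and use unbiasedness and convexity. Replacing $T+1$ by $T$ gives the theorem.
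\end{proof}

\end{document}
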